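# Oracle properties of Broken Adaptive Ridge regression in the joint frailty model without an initial estimator, screening or smooth baseline hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Broken Adaptive Ridge (BAR) regression in the joint frailty model of recurrent and terminal events. The existing oracle theorem requires $p=o(\sqrt n)$ covariates and a consistent initial estimator, and it does not account for estimation of the baseline hazards. We prove that, on a bounded parameter set, the BAR iteration reaches the same sparse limit from every initial value whose relevant coordinates are not too small. The dimension may satisfy $\log p=o(\sqrt n)$, and the log baseline hazards need only be bounded and measurable. The limit is asymptotically normal with the semiparametric efficient variance, which can exceed the previously stated variance by an arbitrary factor. The signal strength that we require for insensitivity to the initial value is optimal up to a factor $\sqrt{\log(np)}$.

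## 1 Introduction

A patient under follow-up may be admitted to hospital many times, and death both ends these admissions and is associated with them. The joint frailty model of Liu et al. (2004) describes the association through a shared random effect. For a fixed number of covariates, Zeng and Lin (2009) developed efficient likelihood estimation in such models, and Han et al. (2020) proposed a variable selection method.

BAR selects variables by repeating a ridge fit with weights taken from the previous fit (Liu and Li, 2016; Frommlet and Nuel, 2016). Its oracle properties have been studied for linear regression (Dai et al., 2018) and for several survival models (Kawaguchi et al., 2020; Zhao et al., 2020; Sun et al., 2022). These theorems begin with a consistent estimator, and dimensions above $n$ are handled by preliminary screening. Cubadda et al. (2026) recently obtained estimation and prediction rates for least-squares BAR in vector autoregressions with polynomially many regressors.

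The closest work is that of Chan et al. (2024), who introduced BAR in the joint frailty model. With $q$ relevant covariates, their Theorem 1 assumes $pq=o(\sqrt n)$, coefficients bounded away from zero, and a $\sqrt{p/n}$-consistent initial estimator. It also assumes convergence and positivity of the sample Hessian, and its proof holds the nuisance parameters fixed. Their simulations suggest that the initial value hardly matters, which the theorem does not explain.

This article makes four contributions. **First**, we remove the need for an initial estimator. Even when $p$ is far larger than $n$, the iteration may start from $(1,\ldots,1)$, with no screening. **Second**, we estimate the baseline hazards without assuming smoothness, and we derive the required properties of the likelihood from the model. **Third**, we identify the asymptotic bias and variance, correct the variance formula of Chan et al., and give a consistent variance estimator. **Fourth**, we show that insensitivity to the initial value can fail just below our signal threshold.

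Several ideas in the proofs are borrowed. Inverting the information operator on functions of bounded variation follows Murphy (1995) and Parner (1998). Uniform consistency over $L_1$ balls follows Greenshtein and Ritov (2004), and Städler et al. (2010) treated non-concave likelihoods on bounded parameter sets. We use restricted curvature in the sense of Loh and Wainwright (2015), and we compare the iterates with an estimator built on the true support, as do Fan et al. (2014). Our counterexample is inspired by the worst-case designs of Berk et al. (2013).

Section 2 gives the model, the procedure and the results. Section 3 discusses their scope. The proofs are in Appendices I–IV.

## 2 Model and Methods

### 2.1 Notation, model and likelihood

There are $n$ independent and identically distributed subjects, followed on $[0,1]$. Each has covariates $Z=(Z_1^\top,Z_2^\top)^\top=(z_1,\ldots,z_p)^\top$, where $Z_k$ has dimension $d_k$. For $\beta\in\mathbb R^p$ with corresponding blocks $\beta_{[1]},\beta_{[2]}$, write $x_k(\beta)=\beta_{[k]}^\top Z_k$.

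The censoring time is $T^c\in(0,1]$, and the frailty $u$ is independent of $(Z,T^c)$. Given $(u,Z,T^c)$, the recurrent events form a Poisson process independent of the terminal time $D$. The intensity and the hazard are
$$
\exp\{f_1(t)+x_1(\beta)+u\}\quad\text{and}\quad \exp\{f_2(t)+x_2(\beta)+\gamma u\}. \tag{2.1}
$$
Either $u\sim N(0,\phi^2)$, or $e^u$ is gamma with mean one and variance $\phi$. The density of $u$ is denoted by $F_\phi'$.

We observe $Z$, $Y=\min(D,T^c)$, and the counting measures $N_1(\cdot)$ and $N_2(\cdot)$ of recurrent and terminal events on $[0,Y]$. Their total masses are $N_1$ and $N_2$. Put $\vartheta=(\gamma,\phi)$, $\theta=(\beta,f,\vartheta)$ and
$$
w_k=f_k+x_k(\beta),\qquad \Lambda_k(t)=\int_0^te^{f_k},\qquad A_k=\int_0^Ye^{w_k},\qquad a(\theta)=(A_1,A_2,\vartheta).
$$
One subject contributes the log-likelihood
$$
\ell(\theta)=\sum_{k=1}^2\int w_k\,dN_k+G(a(\theta)),\qquad
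G(a)=\log\int e^{(N_1+\gamma N_2)u-A_1e^u-A_2e^{\gamma u}}F_\phi'(u)\,du. \tag{2.2}
$$
The sum over subjects is $\ell_n(\theta)$.

### 2.2 Variable selection and estimation procedure

Fix $K<\infty$ and a compact rectangle $\mathcal V$ on which $\phi>0$. For the gamma frailty we also require $\gamma>0$ on $\mathcal V$. Let
$$
\Theta=\{\theta:\ \|\beta\|_1\le K,\ \|f_1\|_\infty\le K,\ \|f_2\|_\infty\le K,\ \vartheta\in\mathcal V\}.
$$
Let $\Theta_n\subset\Theta$ be the subset on which each $f_k$ is constant on the cells of a partition of $[0,1]$ into intervals. The two partitions may depend on the data.

**Step 1:** Choose $\beta^{(0)}=b\in\mathbb R^p$.

**Step 2:** For $m\ge0$, choose
$$
\theta^{(m+1)}\in\mathop{\arg\min}_{\theta\in\Theta_n}\Big\{-2\ell_n(\theta)+\lambda_n\sum_{j=1}^p\frac{\beta_j^2}{(\beta_j^{(m)})^2}\Big\}. \tag{2.3}
$$
If $\beta_j^{(m)}=0$, then $\beta_j$ is held at zero.

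**Step 3:** Take the limit as $m\to\infty$.

This is the profile likelihood update in equation (2.7) of Chan et al. (2024), with an explicit parameter set. The constant $K$ needs no tuning. Any value satisfying A3 below will do, and the constraints are inactive at the limit.

### 2.3 Oracle properties of the BAR estimator

Let $\theta_0=(\beta_0,f_0,\vartheta_0)$ be the true value. Let $S$ be the support of $\beta_0$, and put $q=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. Write $\beta_{0S}^{-1}=(1/\beta_{0j})_{j\in S}$ and
$$
\varepsilon=\sqrt{\log(np)/n},\qquad \tau=\sqrt{\lambda_n/n}.
$$
The vector $\beta_0$, its dimension and the law of $(Z,T^c)$ may depend on $n$. The constant $K_1$ below does not.

**A1.** $\max_j|z_j|\le K_1$, and $E\{t+x_k(\eta)\}^2\ge(t^2+\|\eta_{[k]}\|_2^2)/K_1$ for all $t\in\mathbb R$, $\eta\in\mathbb R^p$ and $k=1,2$.

**A2.** $P(T^c=1\mid Z)\ge1/K_1$.

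**A3.** $f_0$ and $\vartheta_0$ do not depend on $n$. The $f_{0k}$ are measurable with $\|f_{0k}\|_\infty<K$, the point $\vartheta_0$ is interior to $\mathcal V$, and $\sup_n\|\beta_0\|_1<K$.

**A4.** All cells have lengths in $[n^{-\nu},\kappa_n]$, for a fixed $\nu<1$ and a deterministic $\kappa_n=o(n^{-1/2})$.

**A5.** $\lambda_n/\log(np)\to\infty$ and $\lambda_n\|\beta_{0S}^{-1}\|_2=O(\sqrt n)$.

For centred covariates, the second part of A1 is a lower bound on covariance eigenvalues. Condition A4 is met by $\lceil n^{2/3}\rceil$ equal cells.

For a direction $h=(\eta,g,\zeta)\in\mathbb R^p\times L_2[0,1]^2\times\mathbb R^2$, let $\dot\ell_0[h]$ be the score at $\theta_0$, and put $I(h,h')=E\{\dot\ell_0[h]\dot\ell_0[h']\}$. The efficient variance $\Sigma$ in the model with known support is defined by
$$
\eta_S^\top\Sigma^{-1}\eta_S=\min_{g,\zeta}I\big((\eta,g,\zeta),(\eta,g,\zeta)\big),\qquad \eta_{S^c}=0. \tag{2.4}
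$$
Lemma 2 shows that $\Sigma$ exists and has bounded operator norm. We measure an initial value by
$$
\rho(b)=\tau^2\Big(\sum_{j\in S}\frac{\beta_{0j}^2}{b_j^4}\Big)^{1/2}+\min\big\{\sqrt\varepsilon,\ \varepsilon\sqrt{\mathcal N(b)}\big\},\qquad
\mathcal N(b)=\sum_{j\notin S}\min(1,b_j^2/\tau^2).
$$
Below, "w.h.p." means with probability tending to one.

**Theorem 1 (Oracle properties).** *Assume A1–A5, and let $\delta_n\to0$. There is a random $\hat\theta=(\hat\beta,\hat f,\hat\vartheta)\in\Theta_n$ with the following properties.*

*(1) W.h.p., simultaneously for all $b$ with $\rho(b)\le\delta_n\beta_{\min}$ and all choices of minimizers, the iteration (2.3) converges to $\hat\theta$. Moreover $\|\beta^{(m)}-\hat\beta\|_2\le2^{-m}\beta_{\min}$ for all $m\ge1$.*

*(2) $\hat\beta_{S^c}=0$ and $\|\hat\beta-\beta_0\|_\infty=O_p(\varepsilon)=o_p(\beta_{\min})$. W.h.p., $\hat\theta$ is interior to $\Theta_n$, its nuisance scores vanish, and $\partial\ell_n(\hat\theta)/\partial\beta_j=\lambda_n/\hat\beta_j$ for $j\in S$.*

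*(3) For any deterministic unit vectors $c_n\in\mathbb R^q$,*
$$
\sqrt n\,c_n^\top\Sigma^{-1/2}\big(\hat\beta_S-\beta_{0S}+\tau^2\Sigma\beta_{0S}^{-1}\big)\xrightarrow{d}N(0,1).
$$
*The bias term can be omitted for all such $c_n$ if and only if $\lambda_n\|\Sigma^{1/2}\beta_{0S}^{-1}\|_2=o(\sqrt n)$. This holds when $\lambda_n\|\beta_{0S}^{-1}\|_2=o(\sqrt n)$.*

*(4) Invert the Hessian of $-\ell_n/n$ at $\hat\theta$, taken with respect to $\beta_S$ and all nuisance coordinates of $\Theta_n$. Its $\beta_S$ block $\hat\Sigma$ satisfies $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}\|_{\mathrm{op}}=o_p(1)$.*

**Corollary 1.** *Under A1–A5, part (1) applies to the following initial values.*

*(a) All $b$ with $\min_{j\in S}|b_j|\ge t_n$, where $n^{1/4}t_n\to\infty$, provided that*
$$
\beta_{\min}\Big/\min\Big\{\Big(\frac{p\log(np)}n\Big)^{1/2},\Big(\frac{\log(np)}n\Big)^{1/4}\Big\}\to\infty. \tag{2.5}
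$$

*(b) All $b$ with $\|b-\beta_0\|_2\le\beta_{\min}/2$.*

*(c) The regression part of any minimizer of $-\ell_n/n+\tau\|\beta\|_1$ over $\Theta_n$, provided that $\sqrt q\,\tau=o(\beta_{\min})$. This proviso follows from A5 if the nonzero coefficients have the same order.*

The values in (a) may depend on the data, have wrong signs, and be arbitrarily large. If the first update uses the denominators $b_j^2+t_n^2$, then (a) covers every $b\in\mathbb R^p$.

For example, suppose that the nonzero coefficients are fixed and $\log(np)\ll\lambda_n\ll\sqrt n$. Then BAR started from $(1,\ldots,1)$ selects $S$ and is efficient. Such a $\lambda_n$ exists whenever $\log p=o(\sqrt n)$.

**Remark (the variance).** Chan et al. state the variance $(I^{(1)})^{-1}$, where, by their condition C4, $I^{(1)}$ is the information for $\beta_S$ with the nuisance parameters held fixed. This is too small in general.

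To see it, take $q=1$ and a nondegenerate relevant covariate $z_1\in[1-t,1]$ in the recurrent submodel, with $0<t<1$. Let $U$ be the score for adding a constant to $f_1$. The score for $\beta_1$ is $z_1U$. Choosing $g_1\equiv-1$ in (2.4) gives $\Sigma^{-1}\le t^2EU^2$, whereas $I^{(1)}\ge(1-t)^2EU^2$. Hence
$$
\Sigma\ge\{(1-t)/t\}^2\,(I^{(1)})^{-1}.
$$
Constants belong to every piecewise constant model, so the gap is also present with a fixed number of cells.

### 2.4 Sensitivity to initial values for weaker signals

**Theorem 2 (Sharpness).** *Let $S=\{1\}$, with $z_1$ in the recurrent submodel and $d_1\ge p/2$. Assume A3–A5 and*
$$
\beta_{\min}=o\big(\min\{(p/n)^{1/2},\ (n\log(np))^{-1/4}\}\big). \tag{2.6}
$$
*There are laws of $(Z,T^c)$ satisfying A1 and A2 under which, w.h.p., some initial value with $b_1=1$ gives $\beta_1^{(m)}=0$ for all $m\ge1$.*

The thresholds in (2.5) and (2.6) differ exactly by the factor $\sqrt{\log(np)}$. In this example Corollary 1(c) still applies, so the failure is caused by the initial value.

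## 3 Discussion and Conclusion

Theorems 1 and 2 determine, up to a logarithmic factor, the signal strength above which BAR is guaranteed to forget its initial value in the joint frailty model. They also give valid Wald inference when the baseline hazards are unknown.

Our conditions concern the model, whereas those of Chan et al. largely concern the likelihood, so the two sets are not nested. We allow $q\to\infty$ only with $\|\beta_0\|_1$ bounded. However, if their bound on the Euclidean norm of the relevant covariates is uniform in $n$ and A1 holds, taking a trace shows that $q$ is bounded. Their conditions C6 and C7 then imply A5, and their initial estimator falls under Corollary 1(b).

The results concern exact minimizers in (2.3), which is a non-convex problem. The limit solves the fixed-point equations of the unperturbed Newton scheme of Chan et al., but we do not claim that this scheme converges from distant values. We also do not treat cross-validated tuning, or gamma frailty with $\gamma\le0$.

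## Appendix I: Derivatives and Information

The positive constants $c,C$ do not depend on $n$ and may change between occurrences. Write $P=P_{\theta_0}$, let $P_n$ be the empirical measure, and put $L=-P_n\ell$.

Jensen's inequality gives $q^{3/2}\le K\|\beta_{0S}^{-1}\|_2$. Hence A5 implies
$$
\begin{gathered}
\varepsilon=o(\tau),\qquad \tau\|\beta_{0S}^{-1}\|_2\to0,\qquad \tau^2\|\beta_{0S}^{-1}\|_2=O(n^{-1/2}),\\
\tau=o(\beta_{\min}),\qquad q\varepsilon\to0,\qquad q^{3/2}\varepsilon^2=o(n^{-1/2}).
\end{gathered}\tag{I.1}
$$

For $h=(\eta,g,\zeta)$ put $s_k=g_k+x_k(\eta)$. With TV denoting total variation, define
$$
\|h\|_Z^2=\sum_k\int_0^1s_k^2+|\zeta|^2,\qquad \|h\|^2=E\|h\|_Z^2,\qquad \|h\|_+=\|\eta\|_1+\|h\|,
$$
$$
\|h\|_V=\|\eta\|_1+\sum_k\{\|g_k\|_\infty+\mathrm{TV}(g_k)\}+|\zeta|.
$$
By A1, each of $\|\eta\|_2$, $\|g_k\|_2$ and $\{Ex_k(\eta)^2\}^{1/2}$ is at most $C\|h\|$. Also $\|h\|_Z\le C\|h\|_+$.

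Let $\dot a[h]=(\int_0^Ys_1e^{w_1},\int_0^Ys_2e^{w_2},\zeta)$. Differentiating (2.2) gives
$$
\begin{aligned}
\dot\ell(\theta)[h]&=\sum_k\int s_k\,dN_k+\nabla G^\top\dot a[h],\\
\ddot\ell(\theta)[h,h']&=\dot a[h]^\top\nabla^2G\,\dot a[h']+\sum_k\partial_kG\int_0^Ys_ks_k'e^{w_k}.
\end{aligned}\tag{I.2}
$$

**Lemma 1.** *Fix $c_1,C_1>0$. There is a function $W=W(Y,N_1)\ge1+N_1$ that bounds all derivatives of $G$ of orders one to three on $\{c_1Y\le A_k\le C_1,\ \vartheta\in\mathcal V\}$. For every $r$, $E_\theta(W^r\mid Z)\le C_r$ uniformly in $\theta\in\Theta$.*

We choose $c_1,C_1$ so that this set contains $a(\theta)$ for every $\theta\in\Theta$.

**Proof.** The derivatives of $G$ are polynomials in posterior expectations of products of derivatives of the log integrand. Here "posterior" means the normalized integrand in (2.2). Given $(u,Z,Y)$, the count $N_1$ is Poisson with mean at most $CYe^u$. It therefore has bounded moments of every order given $Z$.

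For normal frailty, substitute $u=\phi v$. The derivatives of the log integrand with respect to $a$ are bounded by $C(1+N_1)e^{C|v|}$. Its second derivative in $v$ is at most $-1$. If $\hat v$ is the mode, the posterior is therefore a $N(\hat v,1)$ density times a function that decreases away from $\hat v$. Thus $|v-\hat v|$ is stochastically smaller than $|N(0,1)|$. The mode satisfies
$$
\hat v+\phi A_1e^{\phi\hat v}=\phi N_1+\gamma\phi\,(N_2-A_2e^{\gamma\phi\hat v}).
$$
The last term is at least $-C$ when $\hat v<0$, and at most $C$ when $\hat v>0$. Consequently $|\hat v|\le C+V$, where
$$
V=\sup\big(\{0\}\cup\{t\ge0:N_1\ge c(t+Ye^{ct})\}\big).
$$
A Poisson variable with mean $\mu$ is at least $x>\mu$ with probability at most $(e\mu/x)^x$. For large $t$ this gives
$$
P_\theta(V>t\mid Z)\le P_\theta(u>ct/2)+(Ce^{-ct/2})^{ct}\le Ce^{-c't^2}.
$$
We may take $W=C(1+N_1)^3e^{CV}$.

For gamma frailty, the posterior is proportional to $\exp\{\alpha u-(A_1+1/\phi)e^u-A_2e^{\gamma u}\}$, where $\alpha=N_1+\gamma N_2+1/\phi\ge c$. Hence $e^u$ is stochastically smaller than a gamma variable with shape $\alpha$ and rate $1/\phi$. Conditionally on $u<0$, the posterior density is at most $C\alpha e^{\alpha u}$. The derivatives of the log integrand are bounded by $C(1+|u|^3)(1+e^{Cu})$. We may take $W=C(1+N_1)^C$. ∎

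It follows that
$$
|\ddot\ell(\theta)[h,h']|\le CW\|h\|_Z\|h'\|_Z. \tag{I.3}
$$
Lemma 1 also holds on a slightly larger parameter set, so we may differentiate the integral of the density twice in bounded directions. Scores therefore have mean zero given $Z$, and $I=-P\ddot\ell_0$. This identity extends to $L_2$ directions by (I.3). Define
$$
B(\theta,\theta')=\ell(\theta')+\dot\ell(\theta')[\theta-\theta']-\ell(\theta).
$$
Then $P_{\theta'}B(\theta,\theta')$ is a Kullback–Leibler divergence. Since $\Theta$ is convex, $|B(\theta,\theta')|\le CW\|\theta-\theta'\|_Z^2$.

**Lemma 2.** *For all $\theta,\theta'\in\Theta$, $P_{\theta'}B(\theta,\theta')\ge c\|\theta-\theta'\|^2$. Also $c\|h\|^2\le I(h,h)\le C\|h\|^2$.*

**Proof.** Fix $Z$. Let $Q,Q'$ be the outcome laws under $\theta,\theta'$ when $T^c=1$, and let $\mathfrak h$ be their Hellinger distance. The censoring factors in the observed densities do not depend on the parameter. By A2, the squared Hellinger distance between the observed conditional laws is thus at least $\mathfrak h^2/K_1$. The divergence dominates that squared distance, so it suffices to show that $\|\theta-\theta'\|_Z\le C\mathfrak h$.

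Put $R(t)=\int_0^te^{w_1}$, $H(t)=\int_0^te^{w_2}$ and $r_t=\log R(t)$. The vector
$$
\psi=(r_{1/2},r_1,H(1/2),H(1),\gamma,\phi)
$$
lies in a fixed compact set on which $0<H(1/2)<H(1)$. For $t\in\{1/2,1\}$ and $j\ge0$,
$$
Q(D>t,\ N_1[0,t]=j)=\int\frac{e^{jy-e^y}}{j!}\mu_t(y)\,dy,\qquad
\mu_t(y)=F_\phi'(y-r_t)\exp\{-H(t)e^{\gamma(y-r_t)}\}.
$$
Furthermore,
$$
Q(D>1,\ N_1[0,1/2]=N_1=1)=e^{r_{1/2}-r_1}\,Q(D>1,\ N_1=1).
$$
These probabilities are continuously differentiable in $\psi$. By uniqueness of Laplace transforms, they determine $\mu_{1/2}$, $\mu_1$ and $r_{1/2}-r_1$. Uniqueness also holds for finite signed measures. So if all their derivatives vanish in a direction $\dot\psi$, then $\dot\mu_t\equiv0$ and $\dot r_{1/2}=\dot r_1$. We claim that the probabilities determine $\psi$, and that such a $\dot\psi$ is zero.

For normal frailty, the third derivative of $\log\mu_t$ determines $\gamma$. If $\gamma\ne0$, it also determines the exponential term. The remaining quadratic polynomial gives $\phi$ and $r_t$, and then $H(t)$ is determined. With $v=y-r_t$, the equation $\dot\mu_t=0$ reads
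$$
-\frac{\dot\phi}\phi+\frac{v^2\dot\phi}{\phi^3}+\frac{v\dot r_t}{\phi^2}
=e^{\gamma v}\{\dot H(t)+H(t)\dot\gamma v-H(t)\gamma\dot r_t\}.
$$
If $\gamma\ne0$, linear independence of $1,v,v^2,e^{\gamma v},ve^{\gamma v}$ gives $\dot\psi=0$. If $\gamma=0$, we obtain $\dot\phi=\dot H(t)=0$ and $\dot r_t=\phi^2H(t)\dot\gamma$. Since $\dot r_{1/2}=\dot r_1$ and $H(1/2)<H(1)$, again $\dot\psi=0$.

For gamma frailty, $\log\mu_t$ is a function of $\phi$ plus $(v-e^v)/\phi-H(t)e^{\gamma v}$. Its linear asymptote as $y\to-\infty$ determines $\phi$ and $r_t$. The last term then determines $\gamma$ and $H(t)$. Likewise, the asymptote of $\dot\mu_t/\mu_t$ gives $\dot\phi=\dot r_t=0$, after which $\dot\gamma=\dot H(t)=0$. The claim is proved.

It follows that $|\psi-\psi'|\le C\mathfrak h$. Otherwise there would be pairs with $\mathfrak h/|\psi-\psi'|\to0$. Along a subsequence, they would have a common limit by injectivity. Their normalized differences would converge to a unit vector annihilated by all the derivatives, a contradiction.

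On $\{D>1,N_1=1\}$, the event time has subdensity $e^{w_1(t)}$ times a smooth positive function of $\psi$. This subdensity is bounded above and below, so $\|w_1-w_1'\|_2\le C\mathfrak h$.

Next, $Q(D>t)=\mathcal L(H(t),\vartheta)$, where $\mathcal L(x,\vartheta)=E\exp(-xe^{\gamma u})$. The function $\mathcal L$ is smooth, and $-\partial_x\mathcal L\ge c$ on the relevant compact set. Thus $\|H-H'\|_\infty\le C\mathfrak h$. The density of $D$ is $-e^{w_2(t)}\partial_x\mathcal L(H(t),\vartheta)$, and so $\|w_2-w_2'\|_2\le C\mathfrak h$.

This proves the first assertion. For the lower bound on $I$, apply it to $\theta'=\theta_0$ and $\theta=\theta_0+th$ with $h$ bounded, and let $t\to0$. The upper bound and the extension to all $h$ follow from (I.3). ∎

## Appendix II: Uniform Bounds for the Sample Likelihood

Suppose that a class $\mathcal F$ takes at most $|\mathcal F|_n$ distinct vectors of values on the sample. Symmetrization and the sub-Gaussian maximal inequality give
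$$
E\sup_{\xi\in\mathcal F}|(P_n-P)\xi|\le Cn^{-1/2}\{E\log(2|\mathcal F|_n)\}^{1/2}\Big\{E\sup_{\xi\in\mathcal F}P_n\xi^2\Big\}^{1/2}. \tag{II.1}
$$
For the class $\{\xi1(Y\ge t):t\in[0,1]\}$ with a single $\xi$, the logarithmic factor can be omitted. To see this, order the symmetrized terms by $Y$ and use Doob's inequality.

We also use the following inequality of Maurer (2016). If $|\Psi_i(\theta)-\Psi_i(\theta')|\le\|y_i(\theta)-y_i(\theta')\|_2$ on a countable index set, then, for independent random signs,
$$
E\sup_\theta\sum_i\sigma_i\Psi_i(\theta)\le\sqrt2\,E\sup_\theta\sum_{i,l}\sigma_{il}y_{il}(\theta).
$$
Our classes are separable in $\theta$, so countability is no restriction.

**Lemma 3.** *There is a random $X_n\ge0$ with $EX_n\le C\varepsilon$ such that, for all $\theta\in\Theta$ and all directions,*
$$
|(P_n-P)\ddot\ell(\theta)[h,h']|\le X_n\|h\|_+\|h'\|_+, \tag{II.2}
$$
$$
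P_nW^2x_k(\eta)^2\le CEx_k(\eta)^2+X_n\|\eta\|_1^2. \tag{II.3}
$$
*There is also $c_0>0$ such that, w.h.p., for all $\theta,\theta'\in\Theta$ with $\|\theta'-\theta_0\|_+\le c_0$,*
$$
L(\theta)-L(\theta')-\dot L(\theta')[\theta-\theta']\ge c\|\theta-\theta'\|^2-X_n\|\beta-\beta'\|_1^2. \tag{II.4}
$$

The point $\theta$ in (II.4) need not be near $\theta_0$. This is what permits distant initial values.

**Proof.** Put $z_0=1$ and $y(\theta)=(x_1(\beta),x_2(\beta),\Lambda_1(Y),\Lambda_2(Y),\vartheta)$. Expand $s_k$ and $s_k'$ in (I.2), and use $1(Y\ge t)1(Y\ge t')=1(Y\ge\max(t,t'))$. Each resulting term is an integral, against a nonrandom signed measure of total variation at most $C\|h\|_+\|h'\|_+$, of functions
$$
z_jz_l\,1(Y\ge t)\,\Psi(y(\theta)),\qquad 0\le j,l\le p.
$$
Here $\Psi$ belongs to a finite list of first or second derivatives of $G$, multiplied by powers of $e^{x_1}$ and $e^{x_2}$. By Lemma 1, $\Psi$ is bounded by $CW$ and is $CW$-Lipschitz in $y$.

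Symmetrize and condition on the sample. Fix $(j,l,t,\Psi)$ and an overall sign, and apply Maurer's inequality with the vectors $CW_iy_i(\theta)$. Each coordinate of $y(\theta)$ lies in a fixed multiple of the absolutely convex hull of the $z_j$ and the indicators $1(Y\ge t)$. The expected supremum over $\theta$ of the signed sum is therefore at most $C\{\log(np)\sum_iW_i^2\}^{1/2}$.

By the bounded differences inequality, this supremum is sub-Gaussian about its mean with variance proxy $C\sum_iW_i^2$. There are at most $C(n+1)(p+1)^2$ distinct choices of the fixed indices, so their maximum obeys a bound of the same order. Taking expectations and dividing by $n$ proves (II.2). Applying (II.1) to the functions $W^2z_jz_l$ and enlarging $X_n$ proves (II.3).

The left side of (II.4) is $P_nB(\theta,\theta')$. Given $Z$, the squared Hellinger distance between $P$ and $P_{\theta'}$ is at most $E\{B(\theta',\theta_0)\mid Z\}\le C\|\theta'-\theta_0\|_+^2$. Cauchy–Schwarz and Lemma 1, applied conditionally on $Z$, give
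$$
|(P-P_{\theta'})B(\theta,\theta')|\le C\|\theta'-\theta_0\|_+\|\theta-\theta'\|^2.
$$
Taylor's formula and (II.2) give $|(P_n-P)B(\theta,\theta')|\le X_n(\|\beta-\beta'\|_1^2+\|\theta-\theta'\|^2)$. Lemma 2 now yields (II.4) for small $c_0$. ∎

Define $\omega_k(t;\theta)=-\partial_kG(a(\theta))e^{x_k(\beta)}1(Y\ge t)$ and $\bar\omega_k(t)=P\omega_k(t;\theta_0)$. The factor $-\partial_kG$ is the posterior mean of $e^u$ or $e^{\gamma u}$. By A2, $\bar\omega_k$ is therefore nonincreasing with values in $[c,C]$. The score in direction $g_k$ is $\int g_k\,dN_k-\int g_ke^{f_k}\omega_k\,dt$. In particular, $PN_k(J)=\int_Je^{f_{0k}}\bar\omega_k$ for every interval $J$.

**Lemma 4.** *Uniformly over cells $J$ and over $t$,*
$$
P_nN_k(J)=\{1+o_p(1)\}PN_k(J),\qquad P_n\omega_k(t;\theta_0)=\bar\omega_k(t)+O_p(n^{-1/2}). \tag{II.5}
$$
*For small $c_0$, the following holds w.h.p. If $\theta\in\Theta_n$ satisfies $\|\theta-\theta_0\|_+\le c_0$ and minimizes $L$ over the nuisance coordinates for its own $\beta$, then $\theta$ is interior to $\Theta_n$, and*
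$$
|P_n\dot\ell(\theta)[(0,g,\zeta)]|\le C\kappa_n\sum_k\mathrm{TV}(g_k)\quad\text{for all }g,\zeta. \tag{II.6}
$$

**Proof.** Fix $\nu'\in(\nu,1)$ and divide $[0,1]$ into $\lceil n^{\nu'}\rceil$ equal intervals $J'$. For each integer $r\ge2$ we have $PN_k(J')^r\le C_r|J'|$. By Rosenthal's inequality, the relative error of $P_nN_k(J')$ has $r$th absolute moment at most $C_rn^{-(1-\nu')r/2}$. For large $r$, a union bound shows that all these relative errors tend to zero. Every cell is sandwiched between unions of grid intervals whose lengths differ from its own by a relative $o(1)$. This proves the first part of (II.5). The second is the version of (II.1) without the logarithm.

For small $c_0$, A3 makes $\beta$ and $\vartheta$ interior. By Lemma 1, w.h.p., $|P_n\omega_k(t;\theta)-\bar\omega_k(t)|\le Cc_0$ for all $t$. The derivative of $P_n\ell$ in the value $f_{kJ}$ of $f_k$ on $J$ is
$$
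P_nN_k(J)-e^{f_{kJ}}\int_JP_n\omega_k(t;\theta)\,dt.
$$
Since $\|f_{0k}\|_\infty<K$, for small $c_0$ this is negative if $f_{kJ}=K$ and positive if $f_{kJ}=-K$. Either case contradicts optimality, so $\theta$ is interior.

The nuisance score consequently vanishes for all step functions on the partitions. Replace $g_k$ on each cell by one of its values there. The change in the score is at most $C\sum_J|J|\operatorname{osc}_J(g_k)$, which proves (II.6). ∎

Finally, put $\Delta_\theta=(\beta-\beta_0,\ e^{f-f_0}-1,\ \vartheta-\vartheta_0)$, so that $\|\Delta_\theta\|_+\le C\|\theta-\theta_0\|_+$. Define
$$
d(\theta)^2=P_nW^2\Big\{\sum_kx_k(\beta-\beta_0)^2+\sum_k\|\Lambda_k-\Lambda_{0k}\|_\infty^2+|\vartheta-\vartheta_0|^2\Big\}.
$$

**Lemma 5.** *For all $\theta\in\Theta$ and all $h$ with $\|h\|_V<\infty$,*
$$
P_n\dot\ell(\theta)[h]=P_n\dot\ell_0[h]-I(h,\Delta_\theta)+(P_n-P)\ddot\ell_0[h,\Delta_\theta]+O\{\|h\|_Vd(\theta)^2\}. \tag{II.7}
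$$

The last remainder involves the baseline hazards only through their integrals. This is why no smoothness is needed.

**Proof.** Assume $\|h\|_V=1$. Join $\theta_0$ to $\theta$ by the path that is affine in $(\beta,e^f,\vartheta)$. Its initial tangent is $\Delta_\theta$.

Apart from a term that is constant along the path, $\dot\ell[h]$ is a function of $y(\theta)$ and of $\Gamma_k=\int_0^Yg_k\,d\Lambda_k$, $k=1,2$. These arguments are affine along the path, and the second derivatives of the function are bounded by $CW$. Integration by parts bounds the increment of $\Gamma_k$ by $C\|\Lambda_k-\Lambda_{0k}\|_\infty$. Taylor's formula and $P\ddot\ell_0=-I$ give (II.7). ∎

## Appendix III: Proof of the Oracle Properties

Let $\mathcal H_S$ be the space of directions with $\eta_{S^c}=0$, and let $\mathcal H_0$ be its subspace with $\eta=0$. By Lemma 2, both are Hilbert spaces under $I$. Let $\iota_j$ be the coordinate direction of $\beta_j$.

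From (I.2),
$$
\ddot\ell_0[h,(0,g',\zeta')]=\sum_k\int_0^1g_k'e^{f_{0k}}\{\xi_k(h)1(Y\ge t)-g_k\omega_k(t;\theta_0)\}\,dt+\zeta'^\top\xi_3(h). \tag{III.1}
$$
Here $\xi_k(h)=e^{x_k(\beta_0)}\{(\nabla^2G\,\dot a[h])_k+x_k(\eta)\partial_kG\}$ for $k=1,2$, and $\xi_3(h)$ consists of the last two entries of $\nabla^2G\,\dot a[h]$. All three are bounded by $CW(\|h\|_Z+\|h\|)$.

Suppose that $I(h,(0,g',0))=\sum_k\int g_k'e^{f_{0k}}\chi_k$ for all $g'$. Then (III.1) gives, almost everywhere,
$$
g_k(t)=\big[\chi_k(t)+P\{\xi_k(h)1(Y\ge t)\}\big]/\bar\omega_k(t).
$$
If $\chi_k$ has bounded variation, the right-continuous version of $g_k$ therefore satisfies
$$
\|g_k\|_\infty+\mathrm{TV}(g_k)\le C\{\|\chi_k\|_\infty+\mathrm{TV}(\chi_k)+\|h\|\}. \tag{III.2}
$$

**Lemma 6.** *Let $\theta^\circ$ minimize $L$ over $\Theta_n$ subject to $\beta=\beta_0$. Then $\theta^\circ$ is interior w.h.p., and*
$$
\|\theta^\circ-\theta_0\|_+=o_p(1),\qquad d(\theta^\circ)=O_p(\varepsilon),\qquad \|\nabla_\beta L(\theta^\circ)\|_\infty=O_p(\varepsilon).
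$$

**Proof.** Obtain $\bar\theta\in\Theta_n$ from $\theta_0$ by averaging $f_0$ over cells. Averaging is an $L_2$ contraction and continuous functions are dense, so $\|\bar\theta-\theta_0\|\to0$. From $L(\theta^\circ)\le L(\bar\theta)$ and (II.4),
$$
c\|\theta^\circ-\theta_0\|^2\le P_n\dot\ell_0[\theta^\circ-\bar\theta]+P_nB(\bar\theta,\theta_0).
$$
The direction $\theta^\circ-\bar\theta$ consists of bounded step functions and a bounded two-dimensional vector. The first term is therefore $o_p(1)$ by (II.5) and Chebyshev's inequality. The second is $o_p(1)$ by (I.3). This proves consistency, and Lemma 4 applies.

Consider the functionals on $\mathcal H_0$ given by $\int_0^tg_ke^{f_{0k}}$, $t\in[0,1]$, and by the coordinates of $\zeta$. At $\Delta_{\theta^\circ}$ they equal $\Lambda_k^\circ(t)-\Lambda_{0k}(t)$ and the coordinates of $\vartheta^\circ-\vartheta_0$. Their Riesz representers $h$ satisfy $\|h\|_V\le C$, by Lemma 2 and (III.2).

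Functions of bounded variation are signed mixtures of indicators. Hence (II.1), applied to $N_k[t,1]$, and (II.5) give $\sup_h|P_n\dot\ell_0[h]|=O_p(\varepsilon)$ over these representers. Inserting them in (II.7), and using (II.2) and (II.6), we find
$$
d(\theta^\circ)\le O_p(\varepsilon)+O_p(1)\,d(\theta^\circ)^2.
$$
Since $d(\theta^\circ)=o_p(1)$, it is $O_p(\varepsilon)$.

Finally, $\|\nabla_\beta L(\theta_0)\|_\infty=O_p(\varepsilon)$ by (II.1). By Lemma 1, moving to $\theta^\circ$ changes each coordinate of this gradient by at most $Cd(\theta^\circ)$. ∎

If $M\varepsilon\to0$, then (II.3) shows that, w.h.p.,
$$
d(\theta)\le C\|\theta-\theta^\circ\|+d(\theta^\circ)\quad\text{whenever }\beta-\beta_0\text{ has at most }M\text{ nonzero entries}. \tag{III.3}
$$

**Construction of $\hat\theta$.** For $j\in S$, define $\pi_j$ by $\pi_j(\beta_{0j})=0$ and
$$
\pi_j'(t)=\{\beta_{0j}\max(t/\beta_{0j},1/2)\}^{-1}.
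$$
Thus $|\pi_j'|\le2/|\beta_{0j}|$, and $\pi_j'(t)=1/t$ when $t/\beta_{0j}\ge1/2$. Let $\hat\theta$ minimize $L+\tau^2\sum_{j\in S}\pi_j(\beta_j)$ over the points of $\Theta_n$ with $\beta_{S^c}=0$.

Compare $\hat\theta$ with $\theta^\circ$, and put $\eta=\hat\beta-\beta_0$. By (II.4) and Lemma 6,
$$
c\|\hat\theta-\theta^\circ\|^2\le O_p(\varepsilon)\|\eta\|_1+2\tau^2\|\beta_{0S}^{-1}\|_2\|\eta\|_2+X_n\|\eta\|_1^2.
$$
Using $\|\eta\|_1\le\sqrt q\|\eta\|_2$ and (I.1), we obtain $\|\hat\theta-\theta^\circ\|=O_p(\sqrt q\varepsilon)$. With (III.3), this gives
$$
\|\hat\beta-\beta_0\|_1=O_p(q\varepsilon),\qquad d(\hat\theta)=O_p(\sqrt q\varepsilon),\qquad \|\hat\theta-\theta_0\|_+=o_p(1). \tag{III.4}
$$
Lemma 4 applies to $\hat\theta$. In particular, $-\partial_jL(\hat\theta)=\tau^2\pi_j'(\hat\beta_j)$ for $j\in S$.

**Expansion of the score.** Call a deterministic direction $h=(\eta,g,\zeta)$ *regular* if $\|h\|$, $\|g_k\|_\infty$ and $\mathrm{TV}(g_k)$ are at most $C$, and $\eta$ has at most $q+1$ nonzero entries. Then $\|h\|_V\le C\sqrt q$. Moreover, $\dot\ell_0[h]$ and the $\xi_k(h)$ are bounded by $CW\{1+|x_1(\eta)|+|x_2(\eta)|\}$.

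By (II.3), the expected maximum of their empirical second moments over regular directions is at most $C(1+q\varepsilon)$. For a family of at most $p$ regular directions, (II.1) therefore gives
$$
\max_h|P_n\dot\ell_0[h]|+\max_{h,k}\sup_t|(P_n-P)\{\xi_k(h)1(Y\ge t)\}|=O_p(\varepsilon). \tag{III.5}
$$
For a single direction the bound is $O_p(n^{-1/2})$.

Apply (II.7) at $\hat\theta$. Its last remainder is $O_p(q^{3/2}\varepsilon^2)=o_p(n^{-1/2})$. In the empirical Hessian term, the regression part of $\Delta_{\hat\theta}$ contributes the same order, by (II.2) and (III.4). The nuisance part has norm $o_p(1)$, and its contribution is controlled by (III.1), (III.5) and (II.5). Hence
$$
P_n\dot\ell(\hat\theta)[h]=P_n\dot\ell_0[h]-I(h,\Delta_{\hat\theta})+R_n(h), \tag{III.6}
$$
where $R_n(h)=o_p(n^{-1/2})$ for one regular direction, and $\max_h|R_n(h)|=o_p(\varepsilon)$ over at most $p$ of them.

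**Proof of Theorem 1(2).** For $v\in\mathbb R^q$, let $h^v\in\mathcal H_S$ represent the functional $h\mapsto v^\top\eta_S$. It maximizes $2v^\top\eta_S-I(h,h)$. By (2.4), its regression part is $\Sigma v$, and $I(h^v,h^v)=v^\top\Sigma v$. If this last quantity is bounded, $h^v$ is regular by (III.2) with $\chi=0$.

Stationarity, (II.6) and (III.6) give
$$
v^\top(\hat\beta_S-\beta_{0S})=P_n\dot\ell_0[h^v]-\tau^2v^\top\Sigma\,\big(\pi_j'(\hat\beta_j)\big)_{j\in S}+R_n(h^v)+O(\kappa_n). \tag{III.7}
$$
Let $v$ range over the coordinate vectors. By (III.5) and (I.1), $\|\hat\beta-\beta_0\|_\infty=O_p(\varepsilon)=o_p(\beta_{\min})$. Thus $\pi_j'(\hat\beta_j)=1/\hat\beta_j$ for all $j\in S$ w.h.p., which proves (2).

**Proof of Theorem 1(3).** Take $v=\Sigma^{-1/2}c_n$ in (III.7). The variable $\dot\ell_0[h^v]$ has mean zero and variance one. Its third absolute moment is at most $C\sqrt q=o(\sqrt n)$, by Lemma 1 and the bounds $|x_k(\eta)|\le C\sqrt q$ and $Ex_k(\eta)^2\le C$. Lyapunov's theorem applies.

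By (2), $\max_{j\in S}|\beta_{0j}/\hat\beta_j-1|=o_p(1)$. Replacing $1/\hat\beta_j$ by $1/\beta_{0j}$ therefore changes (III.7) by $o_p(\tau^2\|\beta_{0S}^{-1}\|_2)=o_p(n^{-1/2})$. This proves the limit.

The largest standardized bias over unit vectors is $\lambda_nn^{-1/2}\|\Sigma^{1/2}\beta_{0S}^{-1}\|_2$, which gives the equivalence.

**Proof of Theorem 1(1).** For $j\notin S$, let $h_j$ be $\iota_j$ minus its $I$-projection on $\mathcal H_S$. Then $\|h_j\|\le C$, the direction is regular by (III.2), and $I(h_j,\Delta_{\hat\theta})=0$. By (2), (II.6) and (I.1),
$$
P_n\dot\ell(\hat\theta)[h_j]=-\partial_jL(\hat\theta)+O_p(n^{-1/2})
$$
uniformly in $j$. Thus (III.5) and (III.6) give $\max_{j\notin S}|\partial_jL(\hat\theta)|=O_p(\varepsilon)$.

Apply (II.4) at $\theta'=\hat\theta$. For $\theta\in\Theta_n$ and $\eta=\beta-\hat\beta$, we have $\|\eta\|_1^2\le2q\|\eta_S\|_2^2+2K\|\beta_{S^c}\|_1$. Since $qX_n=o_p(1)$, there is a random $\hat\varepsilon=O_p(\varepsilon)$ such that, w.h.p., for every $\theta\in\Theta_n$,
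$$
L(\theta)-L(\hat\theta)\ge c\|\theta-\hat\theta\|^2-\tau^2\sum_{j\in S}\eta_j/\hat\beta_j-\hat\varepsilon\|\beta_{S^c}\|_1. \tag{III.8}
$$
Neither this event nor $\hat\varepsilon$ involves an initial value.

Let $\theta$ be any update from a vector $b$ with no zero entry on $S$. It minimizes $L+(\tau^2/2)\sum_j\beta_j^2/b_j^2$. Compare it with $\hat\theta$, and use (III.8) together with $\beta_j^2-\hat\beta_j^2\ge2\hat\beta_j\eta_j$:
$$
c\|\theta-\hat\theta\|^2+\frac{\tau^2}2\sum_{j\notin S}\frac{\beta_j^2}{b_j^2}
\le\hat\varepsilon\|\beta_{S^c}\|_1+\tau^2\sum_{j\in S}\eta_j\Big(\frac1{\hat\beta_j}-\frac{\hat\beta_j}{b_j^2}\Big).
$$
The first term on the right is at most $K\hat\varepsilon$. Alternatively, for a small fixed $c'>0$,
$$
\hat\varepsilon|\beta_j|\le\Big(c'+\frac{\tau^2}{2b_j^2}\Big)\beta_j^2+C\hat\varepsilon^2\min(1,b_j^2/\tau^2).
$$
Using either bound, and Cauchy–Schwarz for the second term, we obtain
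$$
\|\theta-\hat\theta\|\le C\min\big\{\sqrt{\hat\varepsilon},\ \hat\varepsilon\sqrt{\mathcal N(b)}\big\}
+C\tau^2\Big\{\sum_{j\in S}\Big(\frac1{\hat\beta_j}-\frac{\hat\beta_j}{b_j^2}\Big)^2\Big\}^{1/2}. \tag{III.9}
$$
By (2) and (I.1), the right side is at most $O_p(1)\rho(b)+O_p(n^{-1/2})$. Hence w.h.p. every first iterate covered by the theorem lies within Euclidean distance $\beta_{\min}/3$ of $\hat\beta$.

Now let $\|b-\hat\beta\|_2\le\beta_{\min}/3$. W.h.p. $|\hat\beta_j|\ge2\beta_{\min}/3$ on $S$, so $|b_j|\ge|\hat\beta_j|/2$ and
$$
\Big|\frac1{\hat\beta_j}-\frac{\hat\beta_j}{b_j^2}\Big|\le\frac{6|b_j-\hat\beta_j|}{\hat\beta_j^2}.
$$
Also $\mathcal N(b)\le\|b_{S^c}\|_2^2/\tau^2$. Thus (III.9) gives
$$
\|\theta-\hat\theta\|\le C\Big(\frac{\hat\varepsilon}\tau+\frac{\tau^2}{\beta_{\min}^2}\Big)\|b-\hat\beta\|_2.
$$
The factor is $o_p(1)$ by (I.1). W.h.p., every further update therefore at least halves the distance to $\hat\beta$, and the nuisance coordinates converge as well. This proves (1).

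**Proof of Theorem 1(4).** Let $\mathcal H_{S,n}\subset\mathcal H_S$ consist of the directions whose $g_k$ are constant on cells. For such a direction, write
$$
\ddot\ell(\theta)[h,h]=-\sum_k\int g_k^2e^{f_k}\omega_k(t;\theta)\,dt+\ell^\sharp(\theta)[h].
$$
The proof of (II.2) treats each term separately. It therefore gives $|(P_n-P)\ell^\sharp(\hat\theta)[h]|\le CqX_n\|h\|^2$.

In $\ell^\sharp$, the function $g_k$ appears only through $\int_0^Yg_ke^{f_k}$. Cauchy–Schwarz and Lemma 1 thus give
$$
P|\ell^\sharp(\hat\theta)[h]-\ell^\sharp(\theta_0)[h]|\le C\|\hat\theta-\theta_0\|_+\|h\|^2.
$$
For the remaining term, use the score equation in the step direction $g_k^2$, followed by (II.5):
$$
P_n\int g_k^2e^{\hat f_k}\omega_k(t;\hat\theta)\,dt=P_n\int g_k^2\,dN_k=\{1+o_p(1)\}\int g_k^2e^{f_{0k}}\bar\omega_k.
$$
Hence $-P_n\ddot\ell(\hat\theta)[h,h]=\{1+o_p(1)\}I(h,h)$ uniformly on $\mathcal H_{S,n}$. The variational formula for an inverse matrix now gives, uniformly in $v$,
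$$
v^\top\hat\Sigma v=\{1+o_p(1)\}\Big\{v^\top\Sigma v-\min_{h\in\mathcal H_{S,n}}I(h^v-h,h^v-h)\Big\}.
$$
A function $g_k$ has a step approximation with squared $L_2$ error at most $\kappa_n\mathrm{TV}(g_k)^2$. By (III.2), the minimum is at most $C\kappa_nv^\top\Sigma v$. The proof of Theorem 1 is complete. ∎

**Proof of Corollary 1.** For (a), A5 gives $\tau^2\le C\beta_{\min}/\sqrt n$. The first term of $\rho(b)$ is thus at most $K\tau^2/t_n^2=o(\beta_{\min})$. The second is $o(\beta_{\min})$ by (2.5), since $\mathcal N(b)\le p$.

For (b), $\rho(b)\le4\tau^2\|\beta_{0S}^{-1}\|_2+\varepsilon\beta_{\min}/(2\tau)=o(\beta_{\min})$.

For (c), put $\eta=b-\beta_0$ and compare the minimizer with $\theta^\circ$. By (II.4), Lemma 6 and $\|\eta\|_1\le2K$, w.h.p.
$$
c\|\eta\|_2^2\le O_p(\varepsilon)\|\eta\|_1+\tau(\|\eta_S\|_1-\|\eta_{S^c}\|_1)\le2\tau\sqrt q\,\|\eta\|_2.
$$
Thus (b) applies. For coefficients of the same order, $\sqrt q\,\tau/\beta_{\min}\le C\tau\|\beta_{0S}^{-1}\|_2\to0$. ∎

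## Appendix IV: Proof of Theorem 2

**The design.** By (2.6), we can choose odd integers $M$ with $n\beta_{\min}^2=o(M)$ and $M=o\{\min(p,1/\varepsilon)\}$. Put $r=\sqrt{M/n}$. By (I.1),
$$
M\to\infty,\qquad \varepsilon+\beta_{\min}=o(r),\qquad \sqrt M\,r\to0.
$$
Let $T^c=1$. Let all covariates other than $z_1$ be independent random signs, and set
$$
z_1=\operatorname{sign}(z_2+\cdots+z_{M+1}).
$$
These $M+1$ covariates belong to the recurrent submodel for large $n$. Below, $l$ ranges over $2,\ldots,M+1$.

By symmetry, $E(z_l\mid z_1)=\varrho z_1$, where $\sqrt M\varrho=E|\sum_lz_l|/\sqrt M\to\sqrt{2/\pi}$. The covariates are centred, and their covariance eigenvalues are $1$ and $1\pm\sqrt M\varrho$. Thus A1 and A2 hold.

Let $U(\theta)=N_1+A_1\partial_1G$, so that $\dot\ell(\theta)[\iota_l]=z_lU(\theta)$. Put $T_l=P_nz_lU(\theta_0)$. The outcome law depends on $Z$ only through $z_1$. Reversing all signs shows that $E(z_lz_{l'}\mid z_1)=0$ for $l\ne l'$.

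The variables $\sqrt nT_l$ are therefore exchangeable, centred and uncorrelated. Their variances lie in $[c,C]$, and their moments of every order are bounded. By the bivariate central limit theorem, the averages of $|\sqrt nT_l|$ and of $nT_l^2$ have variances tending to zero. Consequently
$$
\sum_lT_l=O_p(r),\qquad\text{and w.h.p.}\qquad \sum_l|T_l|\ge c\sqrt M\,r,\quad \sum_lT_l^2\le Cr^2. \tag{IV.1}
$$
By Cauchy–Schwarz, Lemma 1 and (II.3), w.h.p., for all $\theta\in\Theta$,
$$
\Big\{\sum_l\big(P_nz_lU(\theta)-T_l\big)^2\Big\}^{1/2}\le Cd(\theta). \tag{IV.2}
$$

**A path of initial values.** Fix a small $\alpha>0$. The constants below do not depend on $\alpha$. For $t\in[-1,1]$, set
$$
b_1=1,\qquad b_l=\tau\sqrt{v_l},\qquad v_l=\alpha(2+t\operatorname{sign}T_l),
$$
and set the other coordinates to zero. Let $\theta$ be a first iterate. It minimizes $L+\tau^2\beta_1^2/2+\sum_l\beta_l^2/(2v_l)$ among the points supported on the first $M+1$ covariates. All bounds below are uniform in $t$.

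Compare $\theta$ with $\theta^\circ$, using (II.4), Lemma 6, (IV.1), (IV.2) and $MX_n=o_p(1)$:
$$
c\|\theta-\theta^\circ\|^2+\frac1{6\alpha}\sum_l\beta_l^2
\le Cr\Big(\sum_l\beta_l^2\Big)^{1/2}+O_p(\varepsilon)\|\theta-\theta^\circ\|+\frac{\tau^2\beta_{\min}^2}2.
$$
With (III.3), this gives
$$
\|\theta-\theta^\circ\|+d(\theta)\le C\sqrt\alpha\,r+o_p(r).
$$
In particular $\|\theta-\theta_0\|_+=o_p(1)$, so $\theta$ is interior by Lemma 4.

Apply (II.4) with this point as $\theta'$. Stationarity and convexity of the penalty show that the minimizer is unique. By compactness, it depends continuously on $t$.

Stationarity also gives $\beta_l=v_lP_nz_lU(\theta)$. By (IV.1) and (IV.2),
$$
\sum_l\beta_l=t\alpha\sum_l|T_l|+O(\alpha^{3/2}\sqrt M\,r)+o_p(\sqrt M\,r). \tag{IV.3}
$$

**A change of sign.** Let $h\in\mathcal H_S$ represent the functional $\eta_1$. By (III.2), $\|h\|_V\le C$. The conditional mean of $\dot\ell_0[h]U(\theta_0)$ given $Z$ depends only on $z_1$. Hence $I(h,\iota_l)=\varrho I(h,\iota_1)=\varrho$, and
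$$
I(h,\Delta_\theta)=\beta_1-\beta_{01}+\varrho\sum_l\beta_l.
$$
By stationarity and (II.6), $P_n\dot\ell(\theta)[h]=O(\tau^2+\kappa_n)=o(r)$. Lemma 5 and (II.2) then give $I(h,\Delta_\theta)=o_p(r)$. Combining this with (IV.3),
$$
\beta_1=-t\alpha\varrho\sum_l|T_l|+O(\alpha^{3/2}r)+o_p(r).
$$
By (IV.1), $\varrho\sum_l|T_l|\ge cr$ w.h.p. For sufficiently small fixed $\alpha$, the coefficient $\beta_1$ is therefore positive at $t=-1$ and negative at $t=1$, w.h.p. By continuity it vanishes at some $t$. For that initial value $\beta_1^{(1)}=0$, and a zero coordinate remains zero in (2.3). ∎
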